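# Very Strong Interference with Non-Gaussian Inputs: A Sharp Bound on the Loss in $K$-User Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Abhinav and Rajan [5] found the capacity region of $K$-user discrete memoryless interference channels in which every receiver sees one strong and $K-2$ very strong interferers. They pass to the Gaussian Interference Channel (GIC) through a lemma stating that interference which is very strong for Gaussian inputs is very strong for all inputs. That lemma is false, and we ask by how much it can fail. The supremum over channels, block lengths and inputs is exactly $1/e$ nat ($0.531$ bit) per complex channel use. The proof rests on a new inequality: for every input vector, replacing white Gaussian noise by any independent noise of the same power lowers the mutual information by at most $1/e$ nat per complex dimension. As a consequence, under mixed strong-very strong interference and for all finite constellations, the formula of [5] gives the constellation constrained capacity region of the $K$-user GIC to within $\frac{K-2}{(K-1)e}$ nat per user. When constellations of any dimension are allowed, this gap is the best possible for every $K\ge3$.

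## I. INTRODUCTION

Interference that is strong enough can be decoded at no cost. Carleial [1] showed this for the 2-user Gaussian Interference Channel (GIC) with very strong interference. The strong interference case was settled for the GIC in [2] and for the Discrete Memoryless Interference Channel (DMIC) in [3]. Chaaban and Sezgin [4] combined the two regimes in a 3-user GIC. Abhinav and Rajan [5] then treated $K$-user DMICs with one strong and $K-2$ very strong interferers at each receiver.

Our starting point is the second part of Lemma 2 of [5]. It asserts that if the very strong interference condition $I[X_1;Y_1|X_2]\le I[X_1;Y_2]$ holds in a GIC for Gaussian inputs, then it holds for all inputs. This would be true if Gaussian noise were the worst noise for every input. Gaussian noise is the worst for Gaussian inputs under a covariance constraint [6], [7], but it is not the worst for binary inputs [8]. For finite constellations, simulations show that the very strong threshold depends on their relative rotation [9]. The restrictiveness of imposing the condition on all inputs is also discussed in [10].

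We ask *how large the violation can be, and how much capacity it can cost*. This bears on the finite constellation problem proposed at the end of [5], whose 2-user version is studied in [9], [11].

The question requires comparing Gaussian noise $N$ with arbitrary noise $W$, uniformly over the input $X$. Polyanskiy and Wu [12] compare the two when $W$ is close to Gaussian, with constants that grow with the input power. The best input-free bound that we know of comes from the half-bit argument of Ziv [13] and Zamir and Erez [14]. For independent vectors in $\mathbb C^n$, with $N$ standard Gaussian and $E\|W\|^2\le nr$, it gives

$$I[X;X+N]-I[X;X+W]\le h(N-W)-h(N)\le n\log(1+r).\tag{1}$$

The constant $1/e$ is familiar from partial-band jamming. It also appears in [14], as the largest loss per complex dimension of a white Gaussian input in colored Gaussian noise. There the noise is fixed and the input varies. Here the input is fixed and the noise varies, and neither need be Gaussian.

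The results are arranged as follows.

- We replace $\log(1+r)$ in (1) by the best function of $r$ that is valid in all dimensions. It is $r/e$ for $r\le e$ and $\log r$ for $r\ge e$ (Theorems 1 and 2 in Section III).
- Every 2-user GIC with positive powers has scalar inputs that violate the very strong interference condition. Over channels satisfying Carleial's condition and inputs of all block lengths, the supremum of the violation is $1/e$ (Lemma 3 and Corollary 1 in Section IV).
- For the $K$-user GIC with mixed strong-very strong interference, we determine the constellation constrained capacity region to within $\frac{K-2}{(K-1)e}$ per user. No smaller constant is valid for constellations of all dimensions (Theorem 3 in Section V).

***Notations:*** Logarithms are natural, and $x^+=\max(x,0)$. Entropy and differential entropy are written $H(\cdot)$ and $h(\cdot)$. The vectors $N,N',N_j$ have i.i.d. $\mathcal{CN}(0,1)$ entries and are independent of one another and of all other variables, unless a variable is defined in terms of them. For a set $T$ of users, $X_T=\{X_i\mid i\in T\}$ and $T^c$ is its complement. We write $\overline{X_i}=\{X_j\mid j\ne i\}$.

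## II. CHANNEL MODEL

The $K$-user GIC is

$$Y_j=\sum_{i=1}^K h_{ij}X_i+N_j,\qquad j\in\{1,\dots,K\},$$

where $h_{ij}\in\mathbb C$, $h_{jj}=1$, and User-$i$ has power constraint $P_i>0$.

The channel has *mixed strong-very strong interference* if two conditions hold at every Receiver-$j$. First, some interferer $l_j$ satisfies

$$|h_{l_jj}|\ge1.\tag{2}$$

Second, the set $\overline{l_j}$ of the other interferers can be ordered as $m_1,\dots,m_{K-2}$ so that

$$|h_{m_tj}|^2\ge1+P_j+|h_{l_jj}|^2P_{l_j}+\sum_{u>t}|h_{m_uj}|^2P_{m_u}\quad\text{for all }t.\tag{3}$$

For $K=3$ these are the conditions of [4]. For every $K$, the very strong condition of [5], evaluated at Gaussian inputs, implies (3).

A *constellation* for User-$i$ is a finite set $\mathcal S_i\subset\mathbb C^d$ with at least two points and average energy at most $dP_i$. One symbol occupies $d$ channel uses, and ordinary constellations have $d=1$. A code of length $n$ maps each of $\lceil e^{ndR_i}\rceil$ equally likely messages of User-$i$ to a word in $\mathcal S_i^n$. The users' messages are independent.

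A rate tuple is achievable if there is a sequence of codes with the following two properties:

1. The average error probability tends to zero.
2. The distribution of each transmitted symbol tends to the uniform distribution on its constellation, uniformly over the $n$ positions.

The Constellation Constrained (CC) capacity region $\mathcal C$ is the closure of the set of achievable tuples.

## III. GAUSSIAN NOISE VERSUS ARBITRARY NOISE

Let $S$ and $W$ be random vectors in $\mathbb C^n$ with $E\|W\|^2<\infty$, and let $U$ be any random variable. Assume that $(U,S)$ is independent of $W$. For $\theta,\sigma,s\ge0$, define

$$F(\theta,\sigma)=I[U;S+\theta W+\sqrt\sigma N],\qquad f(s)=I[W;\sqrt sW+N].$$

The maximum entropy bound gives

$$f(s)\le n\log\left(1+\tfrac sn E\|W\|^2\right)\le sE\|W\|^2.\tag{4}$$

We turn $W$ into Gaussian noise in many steps. At each step a genie supplies a noisy copy of $W$, and the receiver subtracts a multiple of it. Lemma 1 bounds the information gained in one step, and the bound contains a negative term. Lemma 2 chooses the steps so that every negative term cancels an earlier positive one.

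**Lemma 1.** *Let $\theta,\delta>0$ and $\sigma\ge0$, and put*

$$\theta'=\frac{\theta}{1+\delta},\qquad\sigma'=\sigma+\delta\theta'^2.$$

*Then*

$$F(\theta',\sigma')\le F(\theta,\sigma)+f(\delta).\tag{5}$$

*If $\sigma>0$ and $g=\theta^2/\sigma$, then also*

$$F(\theta',\sigma')\le F(\theta,\sigma)+f(g)+f(\delta)-f(g+\delta),\tag{6}$$

$$F(0,\sigma)\le F(\theta,\sigma)+f(g).\tag{7}$$

*Proof:* Let $V=\theta W+\sqrt\sigma N$ and $D=\sqrt\delta W+N'$. Since $\theta-\delta\theta'=\theta'$,

$$V-\sqrt\delta\,\theta'D=\theta'W+\left(\sqrt\sigma N-\sqrt\delta\,\theta'N'\right),$$

and the term in brackets is white Gaussian with variance $\sigma'$. Therefore

$$\begin{aligned}
F(\theta',\sigma')&\overset{(a)}{\le}I[U;S+V,D]\\
&=F(\theta,\sigma)+I[U;D|S+V]\\
&\overset{(b)}{\le}F(\theta,\sigma)+I[U,S,V;D]\\
&\overset{(c)}{=}F(\theta,\sigma)+I[V;D].
\end{aligned}$$

Here $(a)$ is data processing, $(b)$ uses the chain rule and data processing, and $(c)$ holds because $(U,S)$ is independent of $(V,D)$.

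The vectors $V$ and $D$ are conditionally independent given $W$, so

$$I[V;D]=I[W;D]-I[W;D|V]\le f(\delta).$$

This proves (5). If $\sigma>0$, then $V$ and $D$ observe $W$ in independent Gaussian noises, with signal-to-noise parameters $g$ and $\delta$. Their maximal-ratio combination is a sufficient statistic with parameter $g+\delta$. Hence

$$I[W;D|V]=I[W;V,D]-I[W;V]=f(g+\delta)-f(g),$$

which proves (6).

For (7), repeat $(a)$–$(c)$ with $W$ in place of $D$. The receiver subtracts $\theta W$, and $I[V;W]=f(g)$. ∎

**Lemma 2.** *Fix $\epsilon>0$. For every $k\ge1$ there exist $\theta,\sigma>0$ and a list $\ell_1,\dots,\ell_k$ of positive numbers such that, with $g=\theta^2/\sigma$,*

$$\sum_i\ell_i=1+\epsilon,\tag{8}$$

$$\sum_i\frac{\ell_i}{1+\ell_i}=\frac1{1+g},\tag{9}$$

$$\theta^2+\sigma=\prod_i\frac1{1+\ell_i},\tag{10}$$

$$F(\theta,\sigma)\le F(1,0)+\sum_if(\ell_i),\tag{11}$$

$$1/g\ge k\epsilon.\tag{12}$$

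*Proof:* For $k=1$, take $\ell_1=1+\epsilon$ and apply (5) at the point $(1,0)$ with $\delta=\ell_1$. The resulting point has

$$\theta=\frac1{1+\ell_1},\qquad\sigma=\frac{\ell_1}{(1+\ell_1)^2},\qquad g=\frac1{\ell_1},$$

and (8)–(12) hold.

Suppose that they hold for $k$, and let $L$ be the largest entry of the list. By (8) and (9),

$$\frac1{1+g}\ge\frac{1+\epsilon}{1+L}.$$

Thus $\delta=L-g$ satisfies $\delta\ge\epsilon$. Apply Lemma 1 with this $\delta$, and *replace the entry $L$ by the two entries $g$ and $\delta$*. We check the five statements for the new list and the point $(\theta',\sigma')$.

The sum of the list is unchanged, so (8) holds. Since $g+\delta=L$, the negative term in (6) cancels the term $f(L)$ in (11). This gives (11) for the new list.

Let $g'=\theta'^2/\sigma'$. Then

$$\frac1{g'}=\frac{(1+\delta)^2}{g}+\delta\ge\frac1g+\epsilon,$$

which gives (12). The same formula shows that

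$$1+\frac1{g'}=\frac{(1+\delta)(1+L)}{g},\qquad\text{and hence}\qquad\frac{g'}{1+g'}=\frac L{1+L}-\frac\delta{1+\delta}.$$

The new left side of (9) is therefore

$$\frac1{1+g}+\frac g{1+g}+\frac\delta{1+\delta}-\frac L{1+L}=1-\frac{g'}{1+g'}=\frac1{1+g'}.$$

Finally,

$$\theta'^2+\sigma'=\theta'^2\left(1+\frac1{g'}\right)=\frac{\sigma(1+L)}{1+\delta}=(\theta^2+\sigma)\frac{1+L}{(1+g)(1+\delta)},$$

which gives (10). ∎

**Theorem 1.** *Let $(U,S)$ be independent of $W$, with $E\|W\|^2<\infty$. For every $\tau>0$,*

$$I[U;S+\sqrt\tau N]\le I[U;S+W]+\frac{E\|W\|^2}{e\tau}.\tag{13}$$

*Proof:* Dividing $S$ and $W$ by $\sqrt{e\tau}$ reduces the claim to the case $\tau=1/e$. Take $\theta,\sigma$ and the list given by Lemma 2. Since $\theta^2+\sigma=(1+g)\sigma$,

$$\log\frac1\sigma\overset{(a)}{=}\log(1+g)+\sum_i\log(1+\ell_i)\overset{(b)}{\ge}\frac g{1+g}+\sum_i\frac{\ell_i}{1+\ell_i}\overset{(c)}{=}1,$$

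where $(a)$ is (10), $(b)$ uses $\log(1+x)\ge x/(1+x)$, and $(c)$ is (9). Thus $\sigma\le1/e$, and

$$\begin{aligned}
F(0,1/e)&\overset{(d)}{\le}F(0,\sigma)\\
&\overset{(e)}{\le}F(1,0)+f(g)+\sum_if(\ell_i)\\
&\overset{(f)}{\le}F(1,0)+\left(1+\epsilon+\frac1{k\epsilon}\right)E\|W\|^2.
\end{aligned}$$

Here $(d)$ is data processing, $(e)$ combines (7) and (11), and $(f)$ uses (4), (8) and (12). Let $k\to\infty$ and then $\epsilon\to0$. ∎

We can now give the sharp form of (1). Define

$$\psi(r)=\begin{cases}r/e,&0<r\le e,\\ \log r,&r\ge e.\end{cases}$$

**Theorem 2.** *For every $r>0$,*

$$\sup\ \frac1n\Big(I[X;X+N]-I[X;X+W]\Big)=\psi(r),$$

*where the supremum is over all $n$ and all independent $X,W$ in $\mathbb C^n$ with $E\|X\|^2<\infty$ and $E\|W\|^2\le nr$. Its value is unchanged if $W$ is required to have mean zero and covariance $rI$.*

*Proof:* Put $t=\max(r,e)$.

*Converse:* Let $\tau=t/e\ge1$. Since $h(X+N)\le h(X+\sqrt\tau N)$,

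$$I[X;X+N]\le I[X;X+\sqrt\tau N]+n\log\tau.$$

By Theorem 1 with $U=S=X$, the supremum is at most $r/t+\log(t/e)=\psi(r)$.

*Achievability:* Let $\kappa=r/t\le1$. Take $W=J\sqrt t\,N'$, where $J$ is a single independent Bernoulli($\kappa$) variable for the whole block. Then $W$ has mean zero and covariance $rI$.

Let $X$ be uniform on a code of power $P$ and rate $R<\log(1+P)$ whose error probability in the noise $N$ tends to zero. Fano's inequality gives $I[X;X+N]=nR-o(n)$. Since $J$ is independent of $X$,

$$I[X;X+W]\le I[X;X+W|J]\le(1-\kappa)nR+\kappa n\log(1+P/t)+o(n).\tag{14}$$

Letting $n\to\infty$ and $R\to\log(1+P)$ shows that the supremum is at least

$$\kappa\log\frac{1+P}{1+P/t}.$$

As $P\to\infty$, this tends to $\kappa\log t=\psi(r)$. ∎

## IV. THE 2-USER GIC WITH VERY STRONG INTERFERENCE

Let $K=2$. For Gaussian inputs of full power, the inequality $I[X_1;Y_1|X_2]\le I[X_1;Y_2]$ is Carleial's condition

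$$|h_{12}|^2\ge1+P_2.\tag{15}$$

We first show that no gain, however large, makes this inequality hold for all inputs. As in [8], the disturbance is aligned with the signal.

**Lemma 3.** *For every $h_{12}\ne0$ and $P_1,P_2>0$, there are independent two-valued scalar inputs that meet the power constraints and have $I[X_1;Y_2]<I[X_1;Y_1|X_2]$.*

*Proof:* Let $c=\min(P_1,P_2/|h_{12}|^2)$, take $a>\sqrt c$, and put $p=c/a^2$. Let $J_1,J_2$ be independent Bernoulli($p$) variables. The inputs $X_1=aJ_1$ and $X_2=h_{12}aJ_2$ meet the power constraints. Since $Y_2=h_{12}a(J_1+J_2)+N_2$,

$$H(X_1|Y_2)\ge H(J_1|J_1+J_2)=2p(1-p)\log2.$$

A threshold test recovers $J_1$ from $X_1+N_1$ with error probability at most $e^{-a^2/4}$. The binary entropy of $x$ is at most $2\sqrt x$, so Fano's inequality gives

$$H(X_1|Y_1,X_2)\le2e^{-a^2/8}.$$

The first bound is of order $a^{-2}$ and exceeds the second for large $a$. ∎

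The case $h_{12}=0$ is immediate. Lemma 3 does not affect the Gaussian capacity regions in [4], [5]. Their converse needs only the strong interference conditions, and their achievability needs the very strong conditions only at Gaussian inputs.

To measure the violation, define

$$\Delta=\sup\ \frac1n\Big(I[X_1^n;Y_1^n|X_2^n]-I[X_1^n;Y_2^n]\Big),$$

where the supremum is over all $n$ and all independent inputs with $E\|X_i^n\|^2\le nP_i$.

**Corollary 1.** *If (15) holds, then*

$$\frac{P_2}{e|h_{12}|^2-1}\,\log\frac{1+P_1}{1+P_1/e}\ \le\ \Delta\ \le\ \frac{P_2}{e(|h_{12}|^2-1)}\ \le\ \frac1e.\tag{16}$$

*In particular, the supremum of $\Delta$ over all channels satisfying (15) is $1/e$.*

*Proof:* For the upper bound, apply Theorem 1 with

$$U=X_1^n,\qquad S=X_1^n+\frac{N_2^n}{h_{12}},\qquad W=\frac{X_2^n}{h_{12}},\qquad\tau=1-\frac1{|h_{12}|^2}.$$

Then $S+W=Y_2^n/h_{12}$, while $S+\sqrt\tau N$ is $X_1^n$ plus white Gaussian noise of unit variance.

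For the lower bound, put $\kappa=P_2/(e|h_{12}|^2-1)<1$. Take $X_2^n=J\sqrt{P_2/\kappa}\,N'$ with $J$ Bernoulli($\kappa$), and let $X_1^n$ be the code used in Theorem 2, with $P=P_1$. Given $J=1$, the disturbance in $Y_2^n/h_{12}$ is Gaussian with variance $e$. Hence the bound (14), with $t=e$, applies to $I[X_1^n;Y_2^n]$.

For the last statement, set $|h_{12}|^2=1+P_2$ and let $P_1,P_2\to\infty$. ∎

## V. EXTENSION TO THE $K$-USER GIC WITH FINITE CONSTELLATIONS

Let $X_1,\dots,X_K$ be independent and uniform on $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb C^d$, and let $Y_j\in\mathbb C^d$ be the resulting outputs. Let $\mathcal R$ be the set of nonnegative rate tuples satisfying

$$R_i\le C_i:=\frac1dI[X_i;Y_i|\overline{X_i}]\qquad\text{for all }i,\tag{17}$$

$$R_j+R_{l_j}\le\frac1dI[X_j,X_{l_j};Y_j|X_{\overline{l_j}}]\qquad\text{for all }j.\tag{18}$$

This is the region in Theorem 3 of [5], evaluated at uniform inputs. If very strong interference remained very strong for all inputs, it would equal $\mathcal C$. The next theorem gives its exact worst-case error.

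**Theorem 3.** *Let $K\ge3$ and*

$$c_K=\frac{K-2}{(K-1)e}.$$

*For every $K$-user GIC satisfying (2) and (3), every $d\ge1$ and all constellations in $\mathbb C^d$, we have $\mathcal C\subseteq\mathcal R$ and*

$$(R_1,\dots,R_K)\in\mathcal R\ \Longrightarrow\ \big((R_1-c_K)^+,\dots,(R_K-c_K)^+\big)\in\mathcal C.\tag{19}$$

*If $c_K$ is replaced by any smaller constant, then (19) fails for some such channel, some $d$ and some constellations.*

*Proof:* See the Appendix. ∎

For the 3-user channel of [4], the gap is $1/(2e)$ nat, or about $0.265$ bit per user per complex channel use. For every $K$ it is less than $0.531$ bit.

## VI. DISCUSSION

Theorem 1 can also be read as a lower bound on the entropy of a sum. If $X$ and $W$ are independent with finite second moments and $h(W)$ is finite, it becomes

$$h(X+W)\ge h(X+\sqrt\tau N)-D_{\mathrm{KL}}\big(W\,\|\,\mathcal{CN}(0,e\tau I)\big).$$

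This form needs no smoothness of $W$, and its constants depend on neither the dimension nor the power of $X$. It may therefore be useful in other converse proofs.

Two questions remain. First, we have not found $\Delta$ exactly for an individual channel, although the ratio of the two bounds on $\Delta$ in (16) tends to one as $P_1$ and $|h_{12}|$ grow. Second, our upper bounds hold in every dimension, but the examples showing that $1/e$ and $c_K$ are sharp use high dimensions. The best constants for scalar inputs may be smaller.

## APPENDIX

**Proof of Theorem 3**

*Converse:* We follow the argument of [5]. Write $l=l_j$. For an achievable tuple, with $\epsilon_n\to0$,

$$\begin{aligned}
nd(R_j+R_l)&\overset{(a)}{\le}I[X_j^n;Y_j^n|X^n_{\overline{l_j}}]+I[X_l^n;Y_l^n|X_j^n,X^n_{\overline{l_j}}]+n\epsilon_n\\
&\overset{(b)}{\le}I[X_j^n,X_l^n;Y_j^n|X^n_{\overline{l_j}}]+n\epsilon_n\\
&\overset{(c)}{\le}\sum_{t=1}^nI[X_{jt},X_{lt};Y_{jt}|X_{\overline{l_j}t}]+n\epsilon_n.
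\end{aligned}$$

Step $(a)$ uses Fano's inequality and the independence of the inputs. Step $(b)$ uses (2): once the other signals are removed, $Y_l^n$ is a stochastically degraded version of $Y_j^n$. Step $(c)$ holds because the channel is memoryless.

Mutual information is continuous in the input distribution on a finite alphabet, and the symbol distributions tend uniformly to the uniform ones. This gives (18). Steps $(a)$ and $(c)$ for a single user give (17).

*Achievability:* Draw independent codebooks with i.i.d. uniform symbols, and let every receiver decode all the messages. By the multiple-access coding theorem [15], decoding succeeds when the inequalities

$$\sum_{i\in T}R_i'\le\frac1dI[X_T;Y_j|X_{T^c}]\qquad\text{for all }j\text{ and all nonempty }T\tag{20}$$

hold strictly. At positive rates, Hoeffding's inequality and a union bound over the positions show that the symbol distributions tend to uniform with high probability. Every right side in (20) is positive. Taking the closure, we find that $\mathcal C$ contains all nonnegative tuples satisfying (20).

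Let $(R_i)\in\mathcal R$ and $R_i'=(R_i-c_K)^+$. The right side of (20) is nondecreasing in $T$. It therefore suffices to check sets $T$ in which every user has $R_i'=R_i-c_K>0$.

Fix such a set $T$ and a receiver $j$. Put $A=T\cap\{j,l_j\}$ and $B=T\cap\overline{l_j}$. For $m\in B$, let $B_m$ be the set of members of $B$ that precede $m$ in the ordering of (3). By the chain rule,

$$I[X_T;Y_j|X_{T^c}]=\sum_{m\in B}I[X_m;Y_j|X_{T^c},X_{B_m}]+I[X_A;Y_j|X_{A^c}].\tag{21}$$

By (2), (17) and (18), the last term is at least $d\sum_{i\in A}R_i$.

The term for $m\in B$ equals $I[X_m;h_{mj}X_m+W+N_j]$, where $W$ is the sum of the other unknown signals with its mean removed. Those signals are independent, so (3) gives

$$E\|W\|^2\le d(|h_{mj}|^2-1).$$

By the upper bound in Corollary 1, this term is at least $d(C_m-1/e)$. If $A$ is empty, then $W=0$ for the last member of $B$, and its term is at least $dC_m$.

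Thus at most $\min(|T|-1,K-2)$ terms in (21) incur a loss. For $1\le|T|\le K$,

$$\min(|T|-1,K-2)\le\frac{K-2}{K-1}|T|.$$

Hence

$$\frac1dI[X_T;Y_j|X_{T^c}]\ge\sum_{i\in T}R_i-|T|c_K=\sum_{i\in T}R_i',$$

which proves (19).

*Sharpness:* Fix $P\ge e^K$. Let $P_2=1$ and $P_i=P$ for $i\ne2$. Take $l_j=2$ for $j\ne2$ and $l_2=1$, with all these strong links of unit gain. At Receiver-1, choose real gains with

$$h_{m1}^2=(P+2)(1+P)^{m-3},\qquad m=3,\dots,K.$$

Then (3) holds there with equality, in the order $K,K-1,\dots,3$. Choose the remaining gains large enough to satisfy (3) at the other receivers.

Put $B=\{3,\dots,K\}$, $T=\{1\}\cup B$ and $\rho=\log(eP)$. Clearly $\rho<\log(1+eP)$. The largest member $m$ of a nonempty set $B'\subseteq B$ has $h_{m1}^2\ge P^{|B'|}$. Since $P\ge e^K$, it follows that

$$|B'|\rho<\log\Big(1+eP\sum_{m\in B'}h_{m1}^2\Big).$$

Gaussian random coding [15] therefore gives codebooks in $\mathbb C^b$ for the users in $T$, each with $\lceil e^{b\rho}\rceil$ distinct points and average energy at most $beP$, such that the following can be decoded with error probability tending to zero as $b\to\infty$:

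1. each $X_i$, $i\in T$, from $X_i+N$;
2. the tuple $X_B$ from $\sum_{m\in B}h_{m1}X_m+N$.

Pad these codewords with zeros to length $d=\lceil eb\rceil$ and use them as the constellations $\mathcal S_i$, $i\in T$. They meet the power constraints. Let $\mathcal S_2$ be any admissible constellation. By Fano's inequality, as $b\to\infty$,

$$C_i=\frac{1+\log P}{e}+o(1)\quad(i\in T),\qquad H(X_B|Y_1,X_1,X_2)=o(b).\tag{22}$$

The tuple with $R_2=0$ and $R_i=C_i$ for $i\in T$ belongs to $\mathcal R$. Indeed, each constraint (18) pairs User-2 with some user $i\in T$, and its right side is at least $C_i$.

Now consider any achievable tuple $(R_i')$. Fano's inequality and the independence of the inputs give

$$\begin{aligned}
nd\sum_{i\in T}R_i'&\le I[X_1^n;Y_1^n|X_2^n]+H(X_B^n)+n\epsilon_n\\
&=I[X_T^n;Y_1^n|X_2^n]+H(X_B^n|Y_1^n,X_1^n,X_2^n)+n\epsilon_n.
\end{aligned}$$

Bound both terms by sums over the $n$ symbols and let $n\to\infty$, as in the converse. Then every tuple in $\mathcal C$ satisfies

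$$\begin{aligned}
d\sum_{i\in T}R_i'&\le I[X_T;Y_1|X_2]+H(X_B|Y_1,X_1,X_2)\\
&\overset{(a)}{\le}b\log\Big(1+eP\sum_{i\in T}h_{i1}^2\Big)+o(b)\\
&\overset{(b)}{\le}b\big(1+(K-1)\log(P+2)\big)+o(b).
\end{aligned}\tag{23}$$

Step $(a)$ uses (22) and the maximum entropy bound on the $b$ occupied coordinates. Step $(b)$ uses $P\sum_{i\in T}h_{i1}^2=(P+2)(1+P)^{K-2}-2$.

Suppose that (19) always holds with $c$ in place of $c_K$. Apply (23) with $R_i'=(C_i-c)^+$ for $i\in T$, and let $b\to\infty$. By (22),

$$(K-1)c\ge\frac{K-2}{e}-\frac{K-1}{e}\log\left(1+\frac2P\right).$$

Letting $P\to\infty$ gives $c\ge c_K$. ∎
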